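# Decision-Based Identification Under Gauss–Markov Drift: A Square Law and the Exact Minimum Resource for Symmetric Threshold Decisions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision about a drifting system must be renewed repeatedly, and each renewal consumes data. This paper studies the least average data rate that keeps the error probability below α in every time window and at every current parameter value. The parameter follows a known isotropic Gauss–Markov law, the noise is Gaussian, and sample sizes are real numbers. Every policy is shown to cost at least as much as a static sequential test that pays an explicit price for its sample size. The price is quadratic when the drift is slow. For a symmetric scalar threshold decision, with a random-walk parameter or a stationary parameter centered at the threshold, a triggered Kalman filter attains this bound exactly, for every α < 1/2 and every drift speed. In the stationary case, the same rate is the limiting capacity per user of a shared channel, and preassigned slots approach it under slow drift. For stationary vector parameters and finitely many uniformly overlapping decision sets, the minimum rate is found to first order as α → 0, uniformly in the drift speed.**

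***Index Terms*—Complexity, decision, optimal stopping, resource allocation, system identification, time-varying systems.**

## I. Introduction

A supervisor that selects a robust controller, or a monitor that raises an alarm, needs only enough data to make a valid choice. If the plant drifts, yesterday's data lose value and must be replaced. The complexity of such a task is therefore a rate: the number of observations per period that keeps the decision reliable.

Guo, Mu, Wang, Yin, and Xu [1] introduced decision-based identification for a population of systems that share a channel. Let $Q$ be the Gaussian tail function and $Q(x_0)=\alpha$. At unit noise variance, they assign $N^*=x_0^2/g^2$ observations per window to a member whose parameter is at distance $g$ from the boundary of its decision set, and they learn $N^*$ by stochastic approximation. Parameter change motivates their setting, and for that reason old data are discarded. Their theorems, however, concern a constant parameter. They do not determine the resource needed by a population that actually moves.

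This paper takes up that question for the Gauss–Markov models of parameter tracking [2]. The answer is governed by one function. For a random walk with step variance $q$, it is

$$f(n)=\frac{qn^2}{1+qn},$$

the cost per window of maintaining evidence worth $n$ fresh observations. Fast drift gives the linear price of [1], and slow drift gives the square law $qn^2$. All results assume a known Gaussian model, isotropic drift after whitening, and real-valued sample sizes.

1) For any finite family of decision sets, a reliable policy consumes at least the minimum of $\mathrm E f(\nu)$ over reliable *static* sequential tests with sample size $\nu$ (Theorem 1).
2) For a symmetric scalar threshold decision, this bound is attained exactly, at every $\alpha<1/2$ and every drift speed. The parameter may be a random walk or a stationary process centered at the threshold (Theorem 2). This is the main result.
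3) In the stationary case of item 2, the optimal rate is also the limiting capacity per user under a hard channel constraint. Under slow drift it is approached with slots assigned before each window, as in [1] (Theorem 3).
4) For stationary vector parameters and finitely many uniformly overlapping decision sets, the minimum rate is asymptotic to the population mean of $f(N^*)$ as $\alpha\to0$, uniformly in the drift speed (Theorem 4). If reliability is instead required conditionally on the data, an exactly optimal policy is obtained (Theorem 5).

Costly observation of a Gaussian state has been studied by Dance and Silander [3], Immorlica, Kash, and Lucier [4], and Davies [5]. Their sampling problems reduce to deterministic control of the posterior variance. That reduction is unavailable here, since the value of an observation depends on the random distance from the estimate to a decision boundary. Barilla [6] treats general decisions about a two-state chain, with freely designed signals. Gokhale, Khodak, and Silwal [7] bound the cost of estimating a slowly varying sequence to a fixed accuracy. For a single decision about a constant parameter, Degenne and Koolen [8] find the complexity of overlapping decisions as $\alpha\to0$. To our knowledge, no exact minimum at a fixed error level was known for repeated threshold decisions about a drifting Gaussian parameter.

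Several tools are borrowed. The path transformation in Lemma 1 is the classical Appell transformation of Brownian motion; see [9]. Rewriting acquisition costs as costs of holding information has precedents in [5], [6]. The Lagrangian treatment of error constraints follows [10], and scaling comparisons of stopping boundaries appear in [11], [12]. The contribution here is to embed all the windows of an arbitrary policy in one Wiener record, and to show that the optimal static tests of successive windows fit inside one another in that record.

Section II states the problem. Section III proves the reduction and solves the scalar case. Section IV treats vector parameters, and Section V lists what remains open. Two lemmas on optimal stopping are proved in the Appendix.

## II. Problem Formulation

The parameter $\theta_k\in\mathbb R^d$ is constant during window $k$ and evolves by

$$\theta_{k+1}=a\theta_k+\xi_k,\qquad \xi_k\ \text{i.i.d. }\mathcal N(0,qI),\tag{1}$$

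where $0<a\le1$ and $q>0$ are known. Put $J=(1-a^2)/q$. The population is described by the invariant density $\pi$. It is the $\mathcal N(0,I/J)$ density if $a<1$. If $a=1$, then $\pi\equiv1$, which represents a uniformly spread population of unit density.

The chain (1) is reversible with respect to $\pi$. Given $\theta_k=x$, the sequence $\theta_{k-1},\dots,\theta_1$ is therefore generated by running (1) from $x$. We write $\mathrm P_x^k$ for the resulting law of the first $k$ windows, and $\mathrm E_\pi=\int \mathrm E_x^k[\cdot]\,\pi(x)dx$. By invariance, $\mathrm E_\pi$ does not change when $k$ is increased.

In window $k$ one may observe

$$Z_t^k=\theta_kt+B_t^k,\qquad t\ge0,\tag{2}$$

where the $B^k$ are standard Brownian motions, independent of one another and of the parameters. At integer $t$, this is the sum of $t$ measurements with unit noise covariance. Noise variance $\sigma^2$ multiplies all sample counts by $\sigma^2$. Periodic inputs reduce FIR systems to such measurements [1, Sec. IV], and (1) then requires the drift covariance to be proportional to the noise covariance.

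There are $M$ decisions. Decision $i$ is valid on a Borel set $S_i\ne\mathbb R^d$. A *policy* observes (2) up to an almost surely finite stopping time $N_k$ and then selects $D_k$. Both may depend on all earlier data and on an independent seed $U$. Filtrations are taken right-continuous. The policy is *reliable* if

$$\mathrm P_x^k\{x\notin S_{D_k}\}\le\alpha\quad\text{for all }x\tag{3}$$

holds for every $k$, and *eventually reliable* if (3) holds for all large $k$. Throughout, $0<\alpha<1/2$. The minimum resource rate is

$$R^*=\inf\ \liminf_{K\to\infty}\frac1K\,\mathrm E_\pi\sum_{k=1}^KN_k,\tag{4}$$

where the infimum is over eventually reliable policies. The decision margin and the benchmark of [1] are

$$g(x)=\max_i\operatorname{dist}(x,S_i^c),\qquad N^*(x)=x_0^2/g(x)^2.$$

The function $g$ is 1-Lipschitz. Define

$$\psi(n)=\frac{a^2n}{1+qn},\qquad f(n)=n-\psi(n)=\frac{qn(J+n)}{1+qn}.\tag{5}$$

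The function $f$ is convex, strictly increasing, and unbounded, and

$$f(cn)\le c^2f(n)\quad\text{for }c\ge1.\tag{6}$$

The $j$th iterate of $\psi$ is

$$\psi^j(n)=\frac{a^{2j}n}{1+q_jn},\qquad q_j=q\sum_{i=0}^{j-1}a^{2i}.\tag{7}$$

Finally, consider a constant parameter. Under $\mathrm P_x$, let $Y_n=xn+W_n$, $n\ge0$, with $W$ a standard Brownian motion, and put $\mathrm P_\pi=\int\mathrm P_x\,\pi(x)dx$. A *test* $(\nu,\delta)$ consists of a stopping time of $(U,Y)$, finite under every $\mathrm P_x$, and a decision made at that time. It is reliable if $\mathrm P_x\{x\notin S_\delta\}\le\alpha$ for all $x$. Put

$$R_0=\inf\{\mathrm E_\pi f(\nu):(\nu,\delta)\text{ is a reliable test}\}.\tag{8}$$

Randomizing between tests shows that $R_0$ is convex in $\alpha$.

*Remark 1:* Policies with integer or preassigned sample sizes are special cases, so all lower bounds apply to them. Conversely, whole samples can simulate (2) by interpolation with independent Brownian bridges. This costs at most one extra sample per system and window.

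## III. Optimal Resource Assignment Under Drift: Scalar Cases

### A. Reduction to a Single Record

This subsection holds in any dimension. The *state* of a path $Y$ at time $n$, where $J+n>0$, is

$$m_n=\frac{Y_n}{J+n},\qquad p_n=\frac1{J+n}.$$

Under $\mathrm P_\pi$, the posterior law of the parameter is $\mathcal N(m_n,p_nI)$. Define

$$(\mathcal AY)_n=a^{-1}(1+qn)\,Y_{\psi(n)},\qquad n\ge0.$$

Since $J+\psi(n)=(J+n)/(1+qn)$, if $\mathcal AY$ has state $(m,p)$ at time $n$, then $Y$ has state

$$(am,\ a^2p+q)\tag{9}$$

at time $\psi(n)$. This is the time update of the Kalman filter.

*Lemma 1:* For every policy there are tests $(\nu_k,\delta_k)$, $k\ge1$, with the following property. Given $K$, set

$$Y^K=Y,\qquad Y^k=\mathcal AY^{k+1},\qquad n_k=\nu_k(U,Y^k),\qquad n_0=0.$$

Under $\mathrm P_x$, the variables

$$N_k=n_k-\psi(n_{k-1}),\qquad D_k=\delta_k(U,Y^k),\qquad k\le K,$$

together with the increments of $Y^k$ on $[\psi(n_{k-1}),n_k]$, have the joint law of the policy's sample sizes, decisions, and data under $\mathrm P_x^K$. The posterior of $\theta_k$ after window $k$ is given by the state of $Y^k$ at $n_k$.

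*Proof:* Under $\mathrm P_x$, the process $\mathcal AY$ is Gaussian with mean $axn$. For $n\le l$, its covariance is

$$a^{-2}(1+qn)(1+ql)\psi(n)I=(n+qnl)I.$$

Hence

$$\mathcal AY\ \text{ has law }\ \int\mathrm P_z\ \mathcal N(dz;ax,qI).\tag{10}$$

We use induction on $K$. The first window is itself a test. Suppose that the first $K$ tests have been constructed.

Under $\mathrm P_x^{K+1}$ we have $\theta_K\sim\mathcal N(ax,qI)$. By (10), applying the construction to $\mathcal AY$ gives the first $K$ windows their correct law. This uses $Y$ only up to $\psi(\nu_K(U,\mathcal AY))$, which is a stopping time of $(U,Y)$.

By the strong Markov property, the later increments of $Y$ form an independent Brownian motion with drift $x$. Give them to the policy as the data of window $K+1$. The time at which it stops reading $Y$, and its decision, define $(\nu_{K+1},\delta_{K+1})$.

The restriction of $Y$ to $[0,\psi(n)]$ and that of $\mathcal AY$ to $[0,n]$ determine each other. Thus the data of the first $k$ windows are equivalent to $Y^k$ on $[0,n_k]$, which proves the last assertion. ■

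We call $Y^k$ on $[0,n_k]$ the *record*. Drift shortens it from $n$ to $\psi(n)$, and sampling extends it.

*Theorem 1:* Every policy satisfies

$$\mathrm E_\pi\sum_{k=1}^KN_k=\mathrm E_\pi\nu_K+\sum_{k=1}^{K-1}\mathrm E_\pi f(\nu_k).\tag{11}$$

For a reliable policy this is at least $KR_0$. Moreover, $R^*\ge R_0$.

*Proof:* In the construction of Lemma 1,

$$\sum_{k=1}^KN_k=n_K+\sum_{k=1}^{K-1}f(n_k).\tag{12}$$

By (10) and the invariance of $\pi$, each $Y^k$ has law $\mathrm P_\pi$ when $Y$ does. This gives (11). If (3) holds in window $k$, then $(\nu_k,\delta_k)$ is a reliable test, so $\mathrm E_\pi\nu_k\ge\mathrm E_\pi f(\nu_k)\ge R_0$. ■

We will also use a standard change-of-measure bound.

*Lemma 2:* Every reliable test satisfies

$$\mathrm P_x\{\nu\le n\}\le M\,Q\big(x_0-g(x)\sqrt n\big).$$

*Proof:* For $z\notin S_i$, the event $\{\nu\le n,\delta=i\}$ has $\mathrm P_z$-probability at most $\alpha$. By the Neyman–Pearson lemma on $[0,n]$, its $\mathrm P_x$-probability is at most $Q(x_0-|x-z|\sqrt n)$. Take the infimum over $z$ and sum over $i$. ■

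### B. Threshold Decisions and the Optimal Boundary

For the rest of Section III, let $d=1$ and

$$S_-=(-\infty,\Delta),\qquad S_+=(-\Delta,\infty),\qquad\Delta>0.\tag{13}$$

These are the ranges of two robust controllers with an overlap. If $a=1$, translation invariance allows the overlap to be placed anywhere. If $a<1$, (13) requires it to be centered at the population mean.

Let $\varphi_p$ be the $\mathcal N(0,p)$ density. For $\lambda>0$ and finite $0<p\le1/J$, define

$$F(p)=f(1/p-J),\qquad h(m,p)=F(p)+\lambda\varphi_p(|m|+\Delta).$$

Consider the stopping problem

$$H(m,p)=\inf_{\tau<p}\mathrm E\,h(m+W_\tau,p-\tau).\tag{14}$$

The next two lemmas are proved in the Appendix.

*Lemma 3:* There is a function $b=b_\lambda$ with values in $(0,\infty]$ such that:

1) The region $\mathcal C=\{(m,p):|m|<b(p)\}$ is relatively open. The first exit of $(m+W_s,p-s)$ from $\mathcal C$ occurs before time $p$ and is the unique optimal time in (14).
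2) $b(p)/\sqrt p$ is nondecreasing in $p$ and in $\lambda$, and is finite for $p<1/J$.
3) If $a=1$, then $\frac12\sqrt{p\log p}\le b(p)\le C\sqrt{p\log p}$ for some $C$ and all large $p$.

Define $\nu_\lambda=\inf\{n>0:|m_n|\ge b_\lambda(p_n)\}$, with terminal decision $\operatorname{sign}Y_{\nu_\lambda}$.

*Lemma 4:* For every $\alpha\in(0,1/2)$ there is a $\lambda$ for which this test is reliable, has error probability exactly $\alpha$ at $x=\pm\Delta$, and satisfies

$$\mathrm E_\pi f(\nu_\lambda)=R_0,\qquad\mathrm E_\pi\nu_\lambda<\infty.$$

### C. Algorithm and Exact Optimality

Take $\lambda$ from Lemma 4. The algorithm stores only the Kalman mean $m$ and variance $p$. In the first window it runs the test $\nu_\lambda$.

*Resource assignment in each later window:*

1) Replace $(m,p)$ by $(am,a^2p+q)$.
2) While $|m|<b_\lambda(p)$, take observations and update $(m,p)$. Take none if the inequality already fails.
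3) Select $D_k=\operatorname{sign}m$.

*Theorem 2:* Assume (1), (2), and (13), with any $0<a\le1$, $q>0$, $\Delta>0$, and $0<\alpha<1/2$. The algorithm is reliable in every window, and

$$\mathrm E_\pi N_1<\infty,\qquad \mathrm E_\pi N_k=R_0\quad\text{for all }k\ge2.$$

Consequently,

$$R^*=\min_{\text{reliable tests}}\ \int\mathrm E_x\!\left[\frac{q\nu(J+\nu)}{1+q\nu}\right]\pi(x)\,dx.\tag{15}$$

Over any horizon, no reliable policy saves more than the constant $\mathrm E_\pi\psi(\nu_\lambda)$ in expected total resource.

*Proof:* For $p\le1/J$ we have $a^2p+q\ge p$, and always $|am|\le|m|$. Since $b$ is nondecreasing, the map (9) sends $\mathcal C$ into $\mathcal C$.

The state of $\mathcal AY$ lies in $\mathcal C$ at all positive times before $\nu_\lambda(\mathcal AY)$. Hence the state of $Y$ lies in $\mathcal C$ at all positive times before $\psi(\nu_\lambda(\mathcal AY))$. Therefore, path by path,

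$$\psi\big(\nu_\lambda(\mathcal AY)\big)\le\nu_\lambda(Y).\tag{16}$$

We claim that all the tests of Lemma 1 equal $\nu_\lambda$. This holds in window 1. If it holds in window $k$, then by (16) the inherited part of $Y^{k+1}$ ends no later than its first exit from $\mathcal C$. Step 2 extends the record exactly to that exit, which proves the claim.

Lemmas 1 and 4 now give (3) in every window. For $k\ge2$,

$$\mathrm E_\pi N_k=\mathrm E_\pi\nu_\lambda-\mathrm E_\pi\psi(\nu_\lambda)=R_0.$$

The total over $K$ windows is $KR_0+\mathrm E_\pi\psi(\nu_\lambda)$. Theorem 1 completes the proof. ■

*Remark 2:* Inequality (16) says that today's optimal test reads all the evidence that survives from yesterday. It also shows that the error probability given $\theta_k=x$ is the same function of $x$ in every window, with no learning transient.

### D. Slow Drift

Let $c(\alpha)$ be the infimum of $\int\mathrm E_x\nu^2\,dx$ over reliable tests for (13) with $\Delta=1$.

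*Corollary 1:* We have $0<c(\alpha)<\infty$. For $a=1$ and fixed $\alpha$ and $\Delta$,

$$R^*\sim c(\alpha)\,q/\Delta^3\quad\text{as }q\to0.$$

*Proof:* Positivity follows from Lemma 2, and finiteness from the test (A.4) in the Appendix. The function $c$ is convex by randomization, hence continuous. By Brownian scaling, the infimum for general $\Delta$ is $c(\alpha)/\Delta^3$. Since $f(n)\le qn^2$, Theorem 2 gives $R^*\le qc(\alpha)/\Delta^3$.

Conversely, truncate a reliable test at time $T$, deciding by $\operatorname{sign}Y_T$ if it has not stopped. Its error increases by at most $Q(\Delta\sqrt T)$, and $q(\nu\wedge T)^2\le(1+qT)f(\nu)$. For large $T$, this gives

$$(1+qT)R^*\ge q\,c\big(\alpha+Q(\Delta\sqrt T)\big)/\Delta^3.$$

Let $q\to0$ and then $T\to\infty$. ■

### E. Shared Channels and Preassigned Slots

The channel of [1] has a hard limit, and its slots are assigned before a window begins. We examine these two restrictions separately.

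Suppose that $L$ independent systems share a channel. A scheduler may use all the data it has received, provided that each user's allocation is a policy when the other users' observation streams are regarded as given. Let $B_L$ be the infimum of the capacities $B$ for which every user can be made eventually reliable while the total allocation in each window never exceeds $B$.

Let $R_{\rm pre}$ be the infimum (4) over eventually reliable policies whose $N_k$ is determined before window $k$.

*Theorem 3:* Assume (13) and $a<1$.

1) $B_L/L\to R^*$ as $L\to\infty$.
2) If $J,\Delta,\alpha$ are fixed and $q\to0$, with $a^2=1-qJ$, then $R_{\rm pre}/R^*\to1$.

*Proof:* Choose $\alpha'<\alpha$ and $T$ with $\alpha'':=\alpha'+Q(\Delta\sqrt T)<\alpha$. Let $\nu'$ be the test of Lemma 4 at level $\alpha'$, truncated at $T$. Its error is at most $\alpha''$, and $\mathrm E_\pi f(\nu')\le R^*(\alpha')$. It also satisfies (16), because $\psi(T)\le T$. The corresponding algorithm thus runs $\nu'$ in every window and has $N_k\le T$.

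*Part 1.* For any one user, the other streams are part of the seed $U$. Theorem 1 gives $B_L\ge LR^*$.

For the converse, let each user run the truncated algorithm and restart it every $K$ windows, with starting times spread evenly over $1,\dots,K$. Without a cap, the load in a window is a sum of independent variables in $[0,T]$. Its mean is at most

$$\mu=LR^*(\alpha')+\lceil L/K\rceil T.$$

Set $B=\mu+\varepsilon L+T$ and serve the users in turn. A user interrupted by the cap stays silent until its next restart, so actual loads never exceed uncapped loads.

A user can be interrupted only if the uncapped load of the others exceeds $\mu+\varepsilon L$. This event is independent of that user. By Hoeffding's inequality, its probability is at most $e^{-2\varepsilon^2L/T^2}$. From window $K$ on, the error in (3) is thus at most $\alpha''+Ke^{-2\varepsilon^2L/T^2}$, which is below $\alpha$ for large $L$. Hence

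$$\limsup_{L\to\infty} B_L/L\le R^*(\alpha')+T/K+\varepsilon.$$

Let $K\to\infty$, $\varepsilon\to0$, and $\alpha'\uparrow\alpha$. The function $R^*=R_0$ is convex in $\alpha$, hence continuous.

*Part 2.* Divide time into frames of $\ell=\lceil q^{-2/3}\rceil$ windows, and put $\zeta=q^{1/2}$. Consider a frame that ends with window $K$. After a window $k\le K$, the record determines $Y^K$ up to time $\psi^{K-k}(n_k)$.

Before each window of the frame, request $\zeta$ units if this known part has not yet reached $\nu'(Y^K)$, and request nothing otherwise. Use the new data only until $\nu'(Y^K)$ is reached, and discard the rest. Lemma 1 applies to the data that are used. By iterating (16), the part inherited from the previous frame does not pass $\nu'(Y^K)$.

Since $\ell q\to0$, (7) shows that $(\psi^j)'\ge1/(1+\eta)$ on $[0,2T]$ for all $j\le\ell$, where $\eta\to0$ as $q\to0$. For small $q$, it follows that $n_k\le(1+\eta)\nu'(Y^K)$ throughout the frame. Also, each fully used request extends the known part of $Y^K$ by at least $\zeta/2$. As $\ell\zeta\to\infty$, the test finishes within the frame.

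At most one request per frame is partly discarded. By (6) and (11), the rate is at most

$$(1+\eta)^2R^*(\alpha')+q^{7/6}.\tag{17}$$

Use the decision of this test in windows $K,\dots,K+\ell-1$. The function $\bar e(z)=\mathrm P_z\{Y_{\nu'}<0\}$ is nonincreasing, because raising $z$ raises the whole path. It is $\sqrt T$-Lipschitz, by the total variation bound for Gaussian laws on $[0,T]$. Given $\theta_{K+j}=x\ge\Delta$, we have $\theta_K\sim\mathcal N(a^jx,q_j)$. The error is therefore at most

$$\bar e(\Delta)+\sqrt T\big((1-a^j)\Delta+\sqrt{q_j}\big)\le\alpha''+o(1).$$

The case $x\le-\Delta$ is symmetric. Thus the policy is eventually reliable for small $q$.

A test of fixed size gives $R^*(\alpha/2)=O(q)$. Since $2\alpha<1$, Lemma 2 with $|x|\le1$ and a small fixed $n$ gives $R^*(\alpha)\ge c_0q$ for some $c_0>0$. Take $\alpha'=(1-t/2)\alpha$ with $0<t<1$. By convexity,

$$R^*(\alpha')\le R^*(\alpha)+tR^*(\alpha/2)\le(1+Ct)R^*(\alpha),$$

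with $C$ independent of $q$ and $t$. Substitute this in (17), let $q\to0$, and then let $t\to0$. ■

### F. Example

*Example 1:* Take $a=1$. Here $g(x)=|x|+\Delta$, so assigning $N^*(x)$ to every member costs $2x_0^2/\Delta$ per window. By Corollary 1, the true minimum under slow drift is a fraction of order $q/\Delta^2$ of this amount.

The scale can be seen from [1, Example 1], where $\sigma=2$ and two members receive about $86.6$ and $21.6$ samples per window. If the parameter steps have standard deviation $0.01$, maintaining evidence of those two sizes costs $\sigma^2f(N^*/\sigma^2)\approx0.19$ and $0.012$ samples per window. The ratio between the members grows from 4 to about 16, so individualized allocation matters more when old data are reused.

## IV. Multivariate Systems

In this section $d$ is arbitrary and $a<1$. The sets $S_1,\dots,S_M$ need not be convex, symmetric, or centered. We assume only that they overlap uniformly:

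$$g(x)\ge g_0>0\quad\text{for all }x.\tag{18}$$

### A. Algorithm and Asymptotic Efficiency

Define the decreasing function

$$\rho(n)=\frac1n\sqrt{(n+1)\big(2\log(1/\alpha)+d\log(n+1)\big)}.$$

In each window, extend the record until $n>0$ and $g(Y_n/n)\ge\rho(n)$. Then select an $i$ that maximizes $\operatorname{dist}(Y_n/n,S_i^c)$. This rule again depends only on the Kalman state.

*Theorem 4:* Under (18), this policy is reliable in every window. Fix $J>0$ and the decision sets. As $\alpha\to0$, both its rate and $R^*$ equal

$$(1+o(1))\int f\big(N^*(x)\big)\pi(x)\,dx,\tag{19}$$

uniformly over $q\in(0,1/J)$, where $a^2=1-qJ$.

*Proof:* Denote the integral in (19) by $I_\alpha$.

*Reliability.* The process $(n+1)^{-d/2}\exp\{|W_n|^2/(2(n+1))\}$ is a Gaussian mixture of exponential martingales [13]. By Ville's inequality, with $\mathrm P_x$-probability at least $1-\alpha$, we have $|Y_n/n-x|<\rho(n)$ for all $n>0$. On that event the selected set contains $x$. Lemma 1 gives (3).

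*Lower bound.* Let $0<\eta<1$ and apply Lemma 2 with $n=(1-\eta)^2N^*(x)$. Together with (6) and Theorem 1, it gives

$$R^*\ge\big(1-MQ(\eta x_0)\big)(1-\eta)^4I_\alpha.$$

The factor does not involve $q$, and $x_0\to\infty$.

*Upper bound.* The record length never exceeds $\bar n=\rho^{-1}(g_0)$, and $\bar n=O(x_0^2)$.

Every $n\in(0,n_K)$ was supplied by some window $K-j$. Thus $n=\psi^j(n')$ for a time $n'\ge n$ at which the policy was still sampling in that window. The definition of $\mathcal A$ gives $Y^{K-j}_{n'}/n'=a^jY_n/n$. Hence

$$g(a^jY_n/n)<\rho(n')\le\rho(n).$$

By (7), $nq_j<1$. Therefore $1-a^j\le1-a^{2j}=Jq_j<J/n$. Since $g$ is 1-Lipschitz,

$$g(x)\le\rho(n)+\frac{|W_n|+J|x|}{n}.\tag{20}$$

Let $T_x$ be the supremum of the $n\le\bar n$ that satisfy (20), and put $\Xi_x=\max\{1,T_x/N^*(x)\}$. This variable does not depend on $K$ or $q$, and $n_K\le\Xi_xN^*(x)$.

As $\alpha\to0$, we have $x_0^2\sim2\log(1/\alpha)$, so $\rho((1+\eta)N^*(x))\to g(x)/\sqrt{1+\eta}$. Since $W_n/n\to0$, it follows that $\Xi_x\to1$ almost surely. Also, $\Xi_x\le C(1+|x|)^2$ for small $\alpha$. By (6) and (11), the rate is at most

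$$\int f(N^*(x))\,\mathrm E\,\Xi_x^2\ \pi(x)\,dx.$$

Another use of (6) gives $f(N^*(x))\le f(x_0^2/g_0^2)\le C_1I_\alpha$, where $C_1^{-1}=\int(g_0/g)^4\pi\,dx$. The rate divided by $I_\alpha$ is therefore at most

$$1+C_1\int(\mathrm E\,\Xi_x^2-1)\pi(x)\,dx.$$

This does not involve $q$, and it tends to 1 by dominated convergence. ■

### B. Exact Optimality Under Conditional Reliability

A different requirement, natural in monitoring, is that each decision be credible given the data in hand:

$$\mathrm P_\pi\{\theta_k\in S_{D_k}\mid U,\text{ data of windows }1,\dots,k\}\ge1-\alpha\quad\text{a.s.}\tag{21}$$

Let $\Gamma$ be the set of states $(m,p)$ for which $\mathcal N(m,pI)$ gives mass at least $1-\alpha$ to some $S_i$. It is closed, and by (18) it contains all states with sufficiently small $p$.

*Theorem 5:* Assume (18). Consider the policy that samples in each window only until its state lies in $\Gamma$, and then selects a set of largest posterior mass. Among all policies that satisfy (21) in every window, it makes $\sum_{k\le K}N_k$ stochastically smallest under $\mathrm P_\pi$, for every $K$.

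*Proof:* Construct this policy and a competitor from the same $Y$ by Lemma 1. Let their record lengths be $n_k^\circ$ and $n_k$. The time $n_k^\circ$ is the first $n\ge\psi(n_{k-1}^\circ)$ at which the state of $Y^k$ lies in $\Gamma$.

By (21), the state at $n_k$ lies in $\Gamma$, and $n_k\ge\psi(n_{k-1})$. Since $\psi$ is increasing, induction gives $n_k^\circ\le n_k$ for all $k\le K$. The right side of (12) is increasing in each $n_k$. ■

## V. Conclusion

Under Gauss–Markov drift, the data collected by any policy form one Wiener record, which loses the length $f(n)$ between windows. This bounds the cost of repeated decisions from below by the cost of one static test. For symmetric threshold decisions the bound is exact, and a Kalman filter with a single trigger curve attains it. For general overlapping decisions in a stationary population, the benchmark $N^*$ of [1] is replaced, to first order in the high-reliability limit, by $f(N^*)$.

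Under requirement (3), exactness at fixed $\alpha$ has not been proved for unequal error bounds, for a threshold away from a stationary population's mean, or for general decision sets. In those cases we do not know whether an optimal static test satisfies (16). Unknown drift laws and anisotropic drift also remain open.

## Appendix

*Proof of Lemma 3:* Write $X_s=(m+W_s,p-s)$ and $V=h-H\ge0$.

*Step 1: Existence.* For $0<\varepsilon\le\Delta^2$, define $V^\varepsilon$ by restricting (14) to $\tau\le(p-\varepsilon)^+$. The cost is bounded and uniformly continuous when $p$ ranges over a compact interval, so $V^\varepsilon$ is continuous. In a finite-horizon Brownian stopping problem with bounded continuous cost and continuous value, the first time at which value and cost coincide is optimal [14, Sec. 2]. Thus the first time $\tau^\varepsilon$ at which $V^\varepsilon(X_s)=0$ is optimal for the restricted problem.

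Continuing below variance $\varepsilon$ increases $F$ and saves at most $\lambda\varphi_\varepsilon(\Delta)$. Hence

$$0\le V-V^\varepsilon\le\lambda\varphi_\varepsilon(\Delta)\to0,$$

and $V$ is continuous.

Let $\tau^*$ be the first zero of $V(X_s)$. As $\varepsilon\downarrow0$, the times $\tau^\varepsilon$ increase to a limit $\tau^0\le\tau^*$. Since $\mathrm EF(p-\tau^\varepsilon)\le h(m,p)$ and $F(0+)=\infty$, we have $\tau^0<p$ almost surely. Uniform convergence gives $V(X_{\tau^0})=0$, so $\tau^0=\tau^*$. By Fatou's lemma, $\tau^*$ is optimal.

*Step 2: Shape of the continuation region.* By Tanaka's formula and Skorokhod's reflection lemma [15, Ch. VI],

$$|m+W_s|=|m|+\beta_s+\Lambda_s,\qquad\Lambda_s=\Big(\sup_{u\le s}(-\beta_u)-|m|\Big)^+,$$

where $\beta$ is a Brownian motion. Put $w(p)=(\Delta/p)\varphi_p(\Delta)$ and $r(p)=-F'(p)>0$. Since $\varphi_p$ solves the heat equation, Itô's formula gives

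$$h(X_s)=h(m,p)+\mathcal M_s-G_s,\qquad G_s=\lambda\int_0^sw(p-u)\,d\Lambda_u-\int_0^sr(p-u)\,du.\tag{A.1}$$

Here $\mathcal M$ is a stochastic integral with bounded integrand. Consequently, $V(m,p)=\sup_\tau\mathrm EG_\tau$. As $V$ is even in $m$, the time $\tau^*$ is a stopping time of $\beta$, and the supremum may be restricted to such times.

For fixed $\beta$, the measure $d\Lambda$ decreases with $|m|$. Thus $V$ is nonincreasing in $|m|$, and it is clearly nondecreasing in $\lambda$. Also $V(0,p)>0$, because $\mathrm E\Lambda_s$ has order $\sqrt s$ while the running cost has order $s$. Therefore $\{V>0\}=\{|m|<b(p)\}$, with $b>0$ and $b$ nondecreasing in $\lambda$.

Let $\kappa>1$ and $\kappa^2p\le1/J$. The formula for $w$ gives $w(\kappa^2p)\ge\kappa^{-3}w(p)$. Since $f$ is convex, $p^2r(p)=f'(1/p-J)$ is nonincreasing, so $r(\kappa^2p)\le\kappa^{-4}r(p)$. Brownian scaling multiplies local time by $\kappa$ and time by $\kappa^2$. It follows from (A.1) that

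$$V(\kappa m,\kappa^2p)\ge\kappa^{-2}V(m,p).\tag{A.2}$$

Hence $b(p)/\sqrt p$ is nondecreasing.

*Step 3: Uniqueness.* Let $\tau$ be optimal. By the Markov property,

$$\mathrm E[h(X_\tau)\mid\mathcal F_{s\wedge\tau}]\ge H(X_{s\wedge\tau}).$$

Continuing optimally after $s\wedge\tau$ is admissible, so $\mathrm EH(X_{s\wedge\tau})\ge H(m,p)$. Optimality forces equality in both inequalities. Thus $H(X_{s\wedge\tau})$ is a martingale and $V(X_\tau)=0$, whence $\tau\ge\tau^*$. By (A.1), $G_s+V(X_s)$ stopped at $\tau$ is a continuous martingale.

Almost surely, every right neighborhood of $\tau^*$ contains an interval on which

$$|m+W_s|>|m+W_{\tau^*}|\ge b(p-\tau^*)\ge b(p-s).$$

On such an interval $V(X_s)=0$ and $\Lambda$ is constant, so $G_s+V(X_s)$ is strictly decreasing. A continuous martingale is constant on every interval on which it has finite variation [15, Ch. IV]. Therefore $\tau=\tau^*$.

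*Step 4: Growth.* Let $p<p'\le1/J$, and let $y$ be finite with $4\sqrt{p'-p}\le y\le b(p)$. Start at $(y/2,p')$. By Kolmogorov's inequality, with probability at least $3/4$ the process stays in $(-y,y)$ for time $p'-p$. In that case $\tau^*\ge p'-p$. Comparison with immediate stopping gives

$$\lambda\varphi_{p'}(y/2)\ge\tfrac34\big(F(p)-F(p')\big).\tag{A.3}$$

This bounds $y$, so $b(p)<\infty$. If $a=1$, then $F(p)=q/(p(p+q))$, and (A.3) with $p'=2p$ gives the upper bound in part 3.

For the lower bound, take $|m|=z\sqrt p$ with $z=\frac12\sqrt{\log p}$, and $\tau=p/2$. By the reflection principle,

$$\mathrm E\Lambda_{p/2}\ge2\sqrt p\,Q\big(\sqrt2(z+1)\big)=p^{1/4+o(1)}.$$

On $[p/2,p]$, the function $w$ has order $p^{-3/2}$. Hence $\mathrm EG_{p/2}\ge p^{-5/4+o(1)}-O(p^{-2})$, which is positive for large $p$. ■

*Proof of Lemma 4:*

*Step 1: The test is well defined.* If $a<1$, then $\nu_\lambda>0$ because $(0,1/J)\in\mathcal C$. If $a=1$, Lemma 3 shows that the test continues at small $n$ whenever $|Y_n|<\frac12\sqrt{n\log(1/n)}$. The law of the iterated logarithm then gives $\nu_\lambda>0$.

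For large $n$, part 2 of Lemma 3 shows that continuation requires $|Y_n|\le C\sqrt{J+n}$. Hence $\nu_\lambda<\infty$ almost surely under every $\mathrm P_x$.

If $a=1$, then $m_n$ has Lebesgue measure as its law under $\mathrm P_\pi$, so

$$\mathrm E_\pi(\nu_\lambda\wedge1)\le\int_0^12b(1/n)\,dn<\infty.$$

For $a<1$, finiteness of $\mathrm E_\pi(\nu_\lambda\wedge1)$ is immediate.

We also need a comparison test, with decision $\operatorname{sign}Y$:

$$\tilde\nu=T\wedge\inf\{n>0:|Y_n|\ge An^{1/3}\}.\tag{A.4}$$

Its error is at most $Q(\Delta\sqrt T)+\mathrm P\{\sup_{n\le T}|W_n|n^{-1/3}\ge A\}$. This is arbitrarily small if first $T$ and then $A$ is taken large. Moreover, $\mathrm E_\pi\tilde\nu<\infty$, since for $a=1$ we have $\mathrm P_\pi\{\tilde\nu>n\}\le2An^{-2/3}$.

*Step 2: The Lagrangian.* Define

$$\mathcal L_\lambda(\nu,\delta)=\mathrm E_\pi f(\nu)+\lambda\pi(\Delta)\big(\mathrm P_\Delta\{\delta=-\}+\mathrm P_{-\Delta}\{\delta=+\}\big).$$

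Suppose first that $\nu>0$. For any event $E$ determined at time $\nu$, Bayes' formula gives

$$\pi(z)\mathrm P_z(E)=\mathrm E_\pi[\varphi_{p_\nu}(m_\nu-z);E].\tag{A.5}$$

Hence $\mathcal L_\lambda(\nu,\delta)\ge\mathrm E_\pi h(m_\nu,p_\nu)$, with equality for $\delta=\operatorname{sign}m_\nu$.

Condition on the data at time $\nu\wedge\nu_\lambda>0$. The posterior is then a proper Gaussian law, even if $a=1$. The subsequent posterior mean is a continuous martingale with $d\langle m\rangle=p_n^2\,dn=-dp_n$. It is therefore a Brownian motion in the clock of (14). By Lemma 3, continuing to $\nu_\lambda$ is the unique optimal continuation. Thus $\nu_\lambda$ minimizes $\mathcal L_\lambda$ among tests with $\nu>0$. The minimum is finite by (A.4), so the minimizing time is unique in this class.

For a general test, replace $\nu$ by $\max\{\nu,\nu_\lambda\wedge\varepsilon\}$ and keep its decision. The added cost is at most $\mathrm E_\pi(\nu_\lambda\wedge\varepsilon)$, which tends to zero. So $\nu_\lambda$ minimizes $\mathcal L_\lambda$ among all tests. Since $n\le n\wedge1+f(n)/f(1)$, we also have $\mathrm E_\pi\nu_\lambda<\infty$.

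*Step 3: Choice of the multiplier.* Put $e(\lambda)=\mathrm P_\Delta\{Y_{\nu_\lambda}<0\}$. Let $\lambda_j\to\lambda>0$ monotonically. The times $\nu_{\lambda_j}$ converge monotonically to a stopping time $\bar\nu$ between $\nu_{\lambda/2}$ and $\nu_{2\lambda}$. With sign decisions, Fatou's lemma gives

$$\mathcal L_\lambda(\bar\nu)\le\liminf_j\mathcal L_{\lambda_j}(\nu_{\lambda_j})\le\lim_j\mathcal L_{\lambda_j}(\nu_\lambda)=\mathcal L_\lambda(\nu_\lambda).$$

By uniqueness, $\bar\nu=\nu_\lambda$ almost everywhere under $\mathrm P_\pi$, and by (A.5) also under $\mathrm P_\Delta$. Since $Y_{\nu_\lambda}\ne0$, the function $e$ is continuous.

Comparison with (A.4) shows that $e(\lambda)\to0$ as $\lambda\to\infty$. Comparison with $\nu=0$ gives $\mathrm E_\pi f(\nu_\lambda)\le\lambda\pi(\Delta)$, so $\nu_\lambda\downarrow0$ as $\lambda\downarrow0$. For every $\varepsilon>0$, symmetry and the total variation bound on $[0,\varepsilon]$ give

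$$1-2e(\lambda)\le\mathrm P_\Delta\{\nu_\lambda>\varepsilon\}+\Delta\sqrt\varepsilon.$$

Thus $\liminf_{\lambda\to0}e(\lambda)\ge1/2$, and some $\lambda$ satisfies $e(\lambda)=\alpha$.

*Step 4: Conclusion.* Raising $x$ raises the path $xn+W_n$, so an exit through the upper boundary remains an upper exit. The error is therefore at most $\alpha$ for all $x\ge\Delta$, and by symmetry for all $x\le-\Delta$. Both decisions are valid for $|x|<\Delta$, so the test is reliable.

Any reliable test $(\nu,\delta)$ satisfies

$$\mathrm E_\pi f(\nu)+2\lambda\pi(\Delta)\alpha\ \ge\ \mathcal L_\lambda(\nu,\delta)\ \ge\ \mathrm E_\pi f(\nu_\lambda)+2\lambda\pi(\Delta)\alpha.$$

Hence $\mathrm E_\pi f(\nu_\lambda)=R_0$. ■
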